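\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\pf}{\bullet}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\alc}{\ensuremath{\mathcal{ALC}}}
\newcommand{\alch}{\ensuremath{\mathcal{ALCH}}}
\newcommand{\alchb}{\ensuremath{\mathcal{ALCH}^\pf}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\First}{\mathsf{First}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\Bit}{\mathsf{Bit}}
\newcommand{\Pre}{\mathsf{In}}
\newcommand{\Post}{\mathsf{Out}}
\newcommand{\Go}{\mathsf{Go}}
\newcommand{\df}[1]{\underline{#1}}

\begin{document}

\title{A decidability frontier for guarded extensions of defeasible \alch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies how far reasoning methods for the defeasible description logic \alchb\ can be extended. The first-order translation of this logic guards quantifiers with an order on pairs. We consider equality-free guarded formulae of arity at most~$k$, for fixed $k\geq2$, with an order on $k$-tuples that occurs only in guards leading to lower tuples. We classify them by the patterns in which a lower tuple may inherit entries from the upper one. If the patterns are nested to depth~$d$, satisfiability is $d$-\textsc{ExpSpace}-complete. In every other case it is undecidable and, over well-founded orders, unsatisfiability has no effective sound and complete calculus. As an application, \alchb\ with rules comparing two pairs and with role typicality relative to the source is \textsc{ExpTime}-complete. Once typicality relative to the target is added too, inconsistency is not recursively enumerable.
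\end{abstract}

\section{Introduction}

Preferential description logics (DLs) accommodate exceptions by ordering the domain and calling the minimal instances of a concept typical~\cite{GGOP}. Britz and Varzinczak also ordered the instances of each role, so that one can quantify over the most typical successors of an object~\cite{BV16,BV17}. Varzinczak obtained a typicality operator on roles from a single well-founded order on pairs~\cite{V18}. Fernandes et al.~\cite{FFVF} propose a connection method~\cite{Bibel} for the resulting logic \alchb. They translate a knowledge base into first-order logic, with a literal $(z,w)\ll(x,y)$ for the order on pairs and with axioms making it a strict partial order. They offer the construction as a starting point for other defeasible DLs, which raises the question of how far it can be taken.

Outside the order axioms, their translation uses the order literals only as guards~\cite{ANB,Graedel}. For orders on single objects, this restriction goes back to Ganzinger et al.~\cite{GMV} and is well understood. Szwast and Tendera proved that the guarded fragment with transitive guards is 2-\textsc{ExpTime}-complete~\cite{ST}. Kiero\'nski proved that its two-variable version with one-way transitive guards is \textsc{ExpSpace}-complete~\cite{Kieronski}. These are the results closest to ours, but they concern binary relations, as does Fiuk's work on nested equivalences~\cite{Fiuk}. The logic of Figueira et al.~\cite{FFN} has transitive closure on tuples, but does not admit it as a guard. An order on tuples brings in a new phenomenon: two different tuples can \textit{overlap}.

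In this paper, we show that overlap determines both decidability and complexity. We work without equality, with bounded arity, and with order guards that lead downwards, as those of typicality do. Each guard follows a pattern that says which entries the lower tuple inherits. For every $k\geq2$, we settle every set of patterns on $k$-tuples containing the pattern that inherits nothing. For pairs, that pattern is the one used by Fernandes et al., and on its own it gives an \textsc{ExpSpace}-complete logic. Adding the pattern that keeps the source, or the one that keeps the target, gives a 2-\textsc{ExpSpace}-complete logic. The other thirteen sets give undecidable logics, with no effective sound and complete calculus under the well-founded semantics. We then exhibit the same frontier in two extensions of \alchb.

Our new lower bounds concern these extensions and not \alchb\ itself. None of our proofs depends on the results of~\cite{FFVF}.

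\section{The defeasible DL \alchb\ and its extensions}

The logic \alchb\ adds to \alch~\cite{BHLS} concepts $\pf D$ and roles $\pf R$. A knowledge base consists of concept inclusions (the TBox), role inclusions (the RBox) and assertions (the ABox). As in~\cite{FFVF}, role assertions may be negated.

\begin{definition}[Bi-ordered interpretation]
A \df{bi-ordered} interpretation $\OO$ is a classical interpretation with well-founded strict partial orders $<$ on $\Delta^\OO$ and $\ll$ on $\Delta^\OO\times\Delta^\OO$. It interprets $\pf D$ as $\min_{<}D^\OO$ and $\pf R$ as $\min_{\ll}R^\OO$.
\end{definition}

A knowledge base is \textit{consistent} if it has a bi-ordered model. We shall consider two additions to the language. The first adapts the typical successors of~\cite{BV16,BV17} to a single order on pairs. The second lets the modeller use the literal $\ll$ directly.

\begin{definition}[Relative typicality]
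The \df{source-typical} part $\pf_1R$ and the \df{target-typical} part $\pf_2R$ of a role $R$ are interpreted by
\begin{align*}
(\pf_1R)^\OO&=\{(x,y)\in R^\OO\mid\text{no }(x,w)\in R^\OO\text{ has }(x,w)\ll(x,y)\},\\
(\pf_2R)^\OO&=\{(x,y)\in R^\OO\mid\text{no }(z,y)\in R^\OO\text{ has }(z,y)\ll(x,y)\}.
\end{align*}
\end{definition}

\begin{definition}[Comparative rule]
A \df{comparative rule} is a sentence $\forall xyzw\,((z,w)\ll(x,y)\to\psi)$, where $\psi$ is a Boolean combination of atoms built from concept names, role names and the variables $x,y,z,w$.
\end{definition}

\begin{example}[Refereeing scenario]
Let $\mathsf{rev}$ relate referees to the papers they review. Then $\pf\mathsf{rev}$ contains the most typical assignments overall, $\pf_1\mathsf{rev}$ the most typical ones of each referee, and $\pf_2\mathsf{rev}$ those of each paper. The comparative rule
\[
(z,w)\ll(x,y)\land\mathsf{rev}(x,y)\land\mathsf{rev}(z,w)\land\mathsf{sameTopic}(y,w)\to\mathsf{backupFor}(z,x)
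\]
makes a referee with a more typical assignment on the same topic a backup. In a connection matrix, this rule is one additional clause.
\end{example}

\section{A guarded formula representation}

\subsection{Vocabulary}

Fix $k\geq2$ and let $[k]=\{1,\dots,k\}$. We use \textit{ordinary} predicates of arity at most~$k$, an order $<$ on objects and an order $\ll$ on $k$-tuples. There is no equality and there are no function symbols. Free variables play the part of individual names.

An interpretation is \textit{ordered} if $<$ and $\ll$ are strict partial orders. This is the semantics given by the first-order axioms of~\cite{FFVF}. It is \textit{bi-ordered} if both orders are also well-founded.

\begin{definition}[Pattern]
A \df{pattern} is a partial injection $p$ from $[k]$ to $[k]$ that is not total. A tuple $u$ \df{follows} a tuple $t$ by $p$ if $u[p(i)]=t[i]$ for all $i\in\dom p$. We write $p(\bar x,\bar z)$ for the tuple that follows $\bar x$ by $p$ and has distinct new variables $\bar z$ at its other positions.
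\end{definition}

Throughout, $P$ is a fixed set of patterns containing the empty pattern $\emptyset$.

\begin{definition}[Guarded formula]
The set $\G(P)$ contains $\top$ and the ordinary atoms and is closed under the Boolean connectives. With $\varphi$, it contains:
\begin{enumerate}
\item $\exists z\,\varphi$, if no variable other than $z$ is free in $\varphi$;
\item $\exists\bar z\,(\alpha\land\varphi)$, if the ordinary atom $\alpha$ contains $\bar z$ and all free variables of $\varphi$;
\item $\exists z\,(z<x\land\varphi)$, if $x,z$ are distinct and include the free variables of $\varphi$;
\item $\exists\bar z\,(p(\bar x,\bar z)\ll\bar x\land\varphi)$, if $p\in P$ and $\bar x,\bar z$ include the free variables of $\varphi$;
\item the existential closure of a formula from item~4 in which $\bar x$ has no repetitions.
\end{enumerate}
\end{definition}

Up to Boolean rewriting, the translation $\pi$ of~\cite{FFVF} consists of the order axioms and a formula of $\G(\{\emptyset\})$, with $k=2$. Comparative rules lie in $\G(\{\emptyset\})$ too. The operators $\pf_1$ and $\pf_2$ call for the patterns $1\mapsto1$ and $2\mapsto2$.

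\begin{definition}[Nested patterns]
The set $P$ is \df{nested} of \df{depth} $d$ if the domains of its patterns form a chain $\emptyset=F_0\subsetneq\dots\subsetneq F_{d-1}$, and each pattern with domain $F_s$ maps $F_u$ onto $F_u$ for all $u\leq s$. Such a pattern has \df{level} $s$. With $F_d=[k]$, the \df{layers} are the sets $L_u=F_u\setminus F_{u-1}$, for $1\leq u\leq d$.
\end{definition}

Every depth from $1$ to $k$ occurs: take the identity maps on $\{1,\dots,s\}$ for $0\leq s<d$. We put $\exp_0(n)=n$ and $\exp_{d+1}(n)=2^{\exp_d(n)}$. The class $d$-\textsc{ExpSpace} allows space $\exp_d(n^{O(1)})$.

\subsection{Normal form}

Call a formula \textit{plain} if it has neither quantifiers nor order literals. A \textit{trigger} is a plain formula $\theta(\bar x)$ such that either $|\bar x|\leq1$ or some conjunct of $\theta$ is an atom containing all of $\bar x$.

\begin{definition}[Normal form]
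A formula is in \df{normal form} if it is the conjunction of a plain formula $\varphi_0(\bar c)$, with $\bar c$ non-empty, and sentences
\begin{align}
&\forall\bar x\,(\theta(\bar x)\to\exists\bar z\,\psi(\bar x,\bar z)),\qquad|\bar x|+|\bar z|\leq k,\tag{O}\\
&\forall\bar x\bar z\,(p(\bar x,\bar z)\ll\bar x\to\psi(\bar x,\bar z)),\tag{U}\\
&\forall\bar x\,(\theta(\bar x)\to\exists\bar z\,(p(\bar x,\bar z)\ll\bar x\land\psi(\bar x,\bar z))).\tag{E}
\end{align}
Here $p\in P$, $\theta$ is a trigger, $\psi$ is plain, and the variables $\bar x\bar z$ are distinct. In \textup{(O)}, $\bar x$ and $\bar z$ may be empty. In \textup{(U)} and \textup{(E)}, the order literal may also be $z<x$.
\end{definition}

\begin{lemma}
Each formula of $\G(P)$ can be converted in polynomial time into a normal form that is equisatisfiable with it under both semantics.
\end{lemma}

\begin{proof}
We use the usual renaming~\cite{Graedel}. Push negations inwards. Working from the inside out, replace each quantified subformula $\chi$ by a new atom $Q$ on its free variables, and add the universal closure of $Q\to\chi$. For item~4, let $Q$ be $k$-ary, apply it to $\bar x$, and state the added sentence with $k$ distinct variables for $\bar x$.

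Items~1 and~2 and their duals give sentences (O). Items~3 and~4 give sentences (E), and the duals of items~3--5 give sentences (U). For item~5, first rename the formula being closed to $Q'(\bar x)$. The remaining sentence $Q\to\exists\bar x\,Q'(\bar x)$ has form (O). The replaced subformulae occur positively, so every model of the result satisfies the original formula. For the converse, interpret $Q$ as $\chi$.
\qed\end{proof}

We regard $<$ as an order on $1$-tuples whose only pattern is empty. What we say about $\ll$ in the next two sections then applies to $<$ as well, with depth~$1$.

\section{From formulae to trees}\label{sec:trees}

Fix a formula $\varphi$ in normal form, of length $n$. In this section $P$ need not be nested. We adapt the type-based satisfiability criterion for the guarded fragment~\cite{Graedel}.

A \textit{structure} interprets just the ordinary predicates of $\varphi$. The \textit{pullback} of a structure along a map $h$ into it is the structure on $\dom h$ in which an atom has the truth value of its image under $h$. As there is no equality, $h$ preserves the truth values of plain formulae. A \textit{tile} is a structure with at most $k$ elements, possibly none. Up to isomorphism there are $2^{O(n)}$ tiles. We write $\Theta$ for a set of tiles that contains every tile which is a pullback of one of its members.

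\begin{definition}[Tree]\label{def:tree}
A \df{tree} over $\Theta$ is a rooted tree with a tuple $t_v$ at each node $v$, together with a structure on the entries of these tuples. A \df{task} is a pair $(v,\rho)$, where $\rho$ is a conjunct \textup{(E)} whose trigger holds of $t_v$. We require:
\begin{enumerate}
\item Each child $w$ of a node $v$ \df{solves} one task $(v,\rho)$, and different children solve different tasks. This means that $t_w$ follows $t_v$ by the pattern of $\rho$, its other entries are distinct new elements introduced at $w$, and $\psi$ of $\rho$ holds of $t_v$ and these elements.
\item If $w$ is a proper descendant of $v$, and $t_w$ follows $t_v$ by the pattern of a conjunct \textup{(U)}, then the corresponding instance of its formula $\psi$ holds.
\item Every \df{covered} set induces a tile in $\Theta$. A set is covered if it consists of at most $k$ entries of $t_v$ and $t_w$, for some nodes $v,w$ on a common branch.
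\end{enumerate}
The tree is \df{complete} if all its tasks are solved.
\end{definition}

Atoms whose arguments do not form a covered set play no part in this definition, so they can be made false.

\begin{definition}[Certificate]
A \df{certificate} is a set $\Theta$ such that:
\begin{description}
\item[(C0)] some structure $A_0$ on the set $\bar c$ satisfies $\varphi_0(\bar c)$ and has all its substructures with at most $k$ elements in $\Theta$;
\item[(C1)] if $A\in\Theta$ and $\bar a$ satisfies the trigger of a conjunct \textup{(O)} in $A$, then some $B\in\Theta$ contains $\bar a$, agrees with $A$ on $\bar a$, and satisfies $\exists\bar z\,\psi(\bar a,\bar z)$;
\item[(C2)] for each order, each $A\in\Theta$ and each tuple $t$ over $A$ of the appropriate length, some complete tree over $\Theta$ has $t$ at its root and agrees with $A$ on $t$.
\end{description}
It is \df{finitary} if the trees in \textup{(C2)} can be chosen finite.
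\end{definition}

\begin{theorem}[Tree characterisation]\label{thm:trees}
The formula $\varphi$ has an ordered model iff it has a certificate. It has a bi-ordered model iff it has a finitary certificate.
\end{theorem}

\begin{proof}
We prove both statements together.

\paragraph{Only-if part:} Let $\Theta$ consist of all tiles that are pullbacks of a given model. For (C0), pull back along the assignment to $\bar c$. Now let $A\in\Theta$ be the pullback along $h$. For (C1), restrict $h$ to $\bar a$, extend it by new elements sent to witnesses for $\bar z$, and pull back.

For (C2), build the tree from the root downwards. Solve each task $(v,\rho)$ by a child $w$ whose new entries are sent by $h$ to witnesses for $\rho$ at $h(t_v)$, and take the pullback as the structure. Conditions~1 and~3 hold by construction. By transitivity, $h(t_w)\ll h(t_v)$ for every proper descendant $w$ of $v$. If $t_w$ follows $t_v$ by $p$, then $h(t_w)$ follows $h(t_v)$ by $p$, so condition~2 holds. If the order is well-founded, all branches are finite, and the tree is finite by K\"onig's lemma.

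\paragraph{If part:} Start with $A_0$ and \textit{register} its subsets of size at most $k$. Every registered set will induce a tile in $\Theta$. Perform the following steps for all registered sets, one step at a time and in a fair order.
\begin{itemize}
\item For a tuple $\bar a$ and a conjunct as in (C1), attach a copy of $B$ along $\bar a$, and register its subsets.
\item For an order and a tuple $t$ that does not yet label a node of a tree attached for that order, attach a tree from (C2) along $t$. Make its uncovered atoms false and register its covered sets.
\end{itemize}
The other elements of an attached piece are fresh, and no further atoms are made true. Truth values on existing elements therefore never change.

No tuple labels two nodes for the same order. Of two nodes in one tree, one introduces an element that is absent from the other, since patterns are not total. When a tree is attached, its root tuple is not yet a label and each of its other tuples contains a fresh element. Put $u\ll t$ iff $u$ labels a proper descendant of a node labelled $t$. This is a strict partial order, and it is well-founded if the trees are finite.

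The conjuncts (U) hold by condition~2. The empty set, all singletons and the argument sets of all true ordinary atoms are registered. Hence triggers hold only on registered sets, and fairness gives the conjuncts (O) and (E).
\qed\end{proof}

A finitary certificate, given with $A_0$ and its trees, is a finite object that can be checked effectively.

\begin{corollary}\label{cor:re}
For every $P$, the formulae of $\G(P)$, and the normal forms, that have a bi-ordered model are recursively enumerable.
\end{corollary}

\section{Blocking}

To decide (C2), we must bound the branches that need exploring. The blocking test of~\cite{FFVF} compares sets of concept names. Here a conjunct (U) can relate a tuple to any of its ancestors, so we compare entire branches. In this section a node counts as its own ancestor.

\begin{definition}[Simulation]
Let $(v,\rho)$ and $(v',\rho)$ be tasks in trees over $\Theta$. Let $I$ be the set of entries of $t_v$ at positions in the domain of the pattern of $\rho$. We write $(v,\rho)\preceq(v',\rho)$ if there is a map $h$, defined on the entries of the ancestors of $v$, such that $h(t_v)=t_{v'}$ and, for every ancestor $w$ of $v$:
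\begin{itemize}
\item $h(t_w)=t_{w'}$ for some ancestor $w'$ of $v'$;
\item $h$ preserves the truth values of atoms whose arguments come from $t_w$ and $I$.
\end{itemize}
A task $(v,\rho)$ is \df{blocked} if $(v,\rho)\preceq(v',\rho)$ for some task $(v',\rho)$ solved by an ancestor of $v$.
\end{definition}

The map $h$ sends $I$ to the corresponding set for $v'$, so $\preceq$ is transitive.

\begin{lemma}[Copy]\label{lem:copy}
Let $(v,\rho)\preceq(v',\rho)$, where the first task is unsolved and the second is solved by $u'$. Then the first tree can be extended by a node $u$ solving $(v,\rho)$, so that $(u,\rho')\preceq(u',\rho')$ for every task $(u,\rho')$.
\end{lemma}

\begin{proof}
Add $u$ with new entries as the pattern prescribes, and extend $h$ so that $h(t_u)=t_{u'}$. Give each atom on $\dom h$ with a new argument the truth value of its image.

Let $w$ be an ancestor of $v$. An atom on the entries of $t_w$ and $t_u$ either has a new argument or has all its arguments in $t_w$ and $I$. In both cases $h$ preserves its truth value. Moreover, $h(t_w)$ labels a proper ancestor of $u'$, and $h$ preserves following by any pattern. Conditions~1 and~2 thus carry over from $u'$ to $u$. So does condition~3, since $\Theta$ is closed under pullbacks. The same triggers hold of $t_u$ and $t_{u'}$, and $h$ witnesses the last claim.
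\qed\end{proof}

Now let $P$ be nested of depth $d$. A step from a node to a child has the level of its pattern.

\begin{definition}[Run]
For $0\leq s\leq d$, an \df{$s$-run} of a branch is a maximal interval in which all steps have level at least $s$.
\end{definition}

The whole branch is a $0$-run, and the $d$-runs are single tuples. For $s<d$, an $s$-run is a sequence of $(s+1)$-runs joined by steps of level $s$. Within a $u$-run, $u\geq1$, the entries in layer $L_u$ are merely permuted. If the run does not begin at the root, these entries are introduced at its first tuple and occur nowhere else on the branch. We \textit{name} each of them by its position in that first tuple.

\begin{lemma}[Long branches]\label{lem:long}
Let $P$ be nested of depth $d$. There is a bound $\ell=\exp_d(O(n))$ such that, on any branch with more than $\ell$ tuples, two different steps solve tasks related by $\preceq$ in both directions.
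\end{lemma}

\begin{proof}
We may assume the branch is finite. Fix an $s$-run, with $(s+1)$-runs $R_0,\dots,R_m$. All its tuples have the same set $I$ of entries at the positions $F_s$. For $j\geq1$, \textit{label} each tuple $t$ of $R_j$ with:
\begin{itemize}
\item the truth values of the atoms on $t$, indexed by positions;
\item the restriction of $t$ to $F_s$, which has at most $k!$ possible values;
\item the name of the entry at each position outside $F_s$;
\item whether $t$ is the last tuple of $R_j$.
\end{itemize}
There are $2^{O(n)}$ labels. The \textit{signature} of a $d$-run is its label. For $s<u<d$, the signature of a $u$-run is the set of signatures of its $(u+1)$-runs. Hence the signature $\sigma_j$ of $R_j$ has at most $K=\exp_d(O(n))$ possible values.

\paragraph{Runs with equal signatures:} Suppose $\sigma_j=\sigma_{j'}$. Make $R_{j'}$ the partner of $R_j$. Recursively, give each $(u+1)$-run inside a $u$-run $R$ a partner with the same signature inside the partner of $R$. Define a map that fixes $I$ and, for $u>s$, sends each $L_u$-entry of a $u$-run to the equally named entry of its partner. Every element of $R_j$ outside $I$ is an $L_u$-entry of exactly one $u$-run, for exactly one $u$, so the map is well defined. Partner tuples have equal labels. The map therefore sends each tuple of $R_j$ to its partner, preserves the truth values of the atoms on that tuple, and sends the last tuple to the last tuple.

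\paragraph{Finding the tasks:} For $1\leq j<m$, let $(v_j,\rho_j)$ be the task solved by the step from $R_j$ to $R_{j+1}$. Consider the triples
\[
(\rho_j,\ \sigma_j,\ \{\sigma_1,\dots,\sigma_j\}).
\]
The third component increases with $j$, so it takes at most $K$ values. If $m-1>nK^2$, two indices $j\neq j'$ have the same triple.

Let $h$ fix every element occurring on the branch up to the end of $R_0$. Let it map $R_j$ into $R_{j'}$ as above. For $1\leq i<j$, let it map $R_i$ into some $R_{i'}$ with $1\leq i'\leq j'$ and $\sigma_{i'}=\sigma_i$. These maps are compatible, since each $R_i$ shares only $I$ with the earlier part of the branch. The set $I$ is fixed by $h$ and is contained in every tuple of $R_1,\dots,R_j$. Thus $h$ witnesses $(v_j,\rho_j)\preceq(v_{j'},\rho_{j'})$. We did not assume $j<j'$, so the converse holds too.

If there are no such tasks, each $s$-run has at most $nK^2+2$ subruns of level $s+1$. The branch then has at most $\ell=(nK^2+2)^d$ tuples.
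\qed\end{proof}

\begin{proposition}\label{prop:upper}
If $P$ is nested of depth $d$, satisfiability of $\G(P)$ is in $d$-\textsc{ExpSpace}, both over ordered and over bi-ordered interpretations.
\end{proposition}

\begin{proof}
Exponential space suffices to enumerate the sets $\Theta$ and to check (C0) and (C1). For (C2), we use an alternating procedure that stores one branch with its atoms. It accepts if the last node has no task. Otherwise it universally picks a task of that node, existentially picks a child solving it together with the new atoms, and checks Definition~\ref{def:tree}. It rejects if the check fails or the branch exceeds $\ell$ tuples. For the ordered semantics only, it may also accept a blocked task, by guessing and checking $h$. The conditions on trees concern single branches, so an accepting computation describes a finite tree.

\paragraph{Bi-ordered semantics:} The tree of an accepting computation is complete. Conversely, take a finite complete tree with the given root and as few nodes as possible. If a branch has more than $\ell$ tuples, Lemma~\ref{lem:long} gives tasks $(v,\rho)\preceq(v',\rho)$ solved by $u$ and by a proper descendant $u'$ of $u$. Delete the subtree at $u$, and copy the subtree at $u'$ into its place, node by node, using Lemma~\ref{lem:copy}. This yields a smaller complete tree, a contradiction. Hence the procedure accepts.

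\paragraph{Ordered semantics:} By Lemma~\ref{lem:long}, the procedure accepts if it follows a complete tree and stops at the first blocked task. Conversely, an accepting computation gives a finite tree $T$ in which every unsolved task is $\preceq$-below a solved task of $T$. Lemma~\ref{lem:copy} solves any such task. By transitivity, the new tasks are again $\preceq$-below solved tasks of $T$. Repeating this fairly yields a complete tree.

\smallskip
The procedure runs in time $\exp_d(O(n))$. Alternating time $\tau$ can be simulated in space polynomial in $\tau$~\cite{CKS}, so Theorem~\ref{thm:trees} gives the result.
\qed\end{proof}

\section{A lower bound for nested patterns}

Each level of nesting costs one exponential in Lemma~\ref{lem:long}. We now show that no procedure can avoid this cost. The proof uses counters whose digits are indexed by smaller counters, an idea due to Stockmeyer~\cite{Stockmeyer} and familiar from the fluted fragment~\cite{PST}. A guard sees only two tuples, and hence only one digit of each of two numbers. We therefore pass the carry back and forth between the numbers.

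\begin{proposition}\label{prop:lower}
If $P$ is nested of depth $d$, satisfiability of $\G(P)$ is $d$-\textsc{ExpSpace}-hard, both over ordered and over bi-ordered interpretations.
\end{proposition}

\begin{proof}
Every language in $d$-\textsc{ExpSpace} is accepted by an alternating machine in $d$-fold exponential time~\cite{CKS}. Let the machine write the input itself and alternate at every step. In polynomial time we then obtain a number $n$ in unary, an alphabet of cell contents, and two local transition rules $\delta_0,\delta_1$ describing the following game.

A configuration has $N=\exp_d(n)$ cells between two border marks. The initial one is a start symbol followed by blanks. Two players make $N-1$ moves in turn, the existential player first. A move $b\in\{0,1\}$ updates every cell by applying $\delta_b$ to its \textit{window}, that is, to the cell and its two neighbours. The input is accepted iff the existential player can ensure that no rejecting symbol appears.

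\paragraph{Notation:} For tuples $\bar x,\bar y$, let $X_u,Y_u$ be their sets of entries in layer $L_u$. We write $A(X)$ for $\bigwedge_{x\in X}A(x)$ and $D(X,Y)$ for $\bigwedge_{x\in X,y\in Y}D(x,y)$. These formulae are unaffected by permutations within layers, so on layer $u$ they express properties of $u$-runs. A $k$-ary predicate $S$ marks the tuples in use. A condition on $\bar x$ is imposed whenever $S(\bar x)$. A condition on $\bar x$ and $\bar y$ is imposed whenever $\bar y\ll\bar x$, $S(\bar x)$ and $S(\bar y)$.

\paragraph{Counters:} There are counters $0,\dots,d$. Counter $i\geq1$ lives on layer $i$, and counter $0$ lives on layer $1$, so we put $X_0=X_1$ and $Y_0=Y_1$. Counter $0$ gives the time and counter $1$ the tape position. A counter on layer $u$ takes values below $N_u$, where $N_d=2^n$ and $N_u=2^{N_{u+1}}$. Thus $N_1=N$.

We want $\First_i(X_i)$ and $\Last_i(X_i)$ to mark the least and the greatest value. For $\varepsilon\in\{0,1\}$, we want $D_i^\varepsilon(X_i,Y_i)$ to say that the second value is the first plus~$\varepsilon$. On layer $d$, a value is stored in $n$ unary predicates, and these expressions abbreviate plain formulae of polynomial size.

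On a layer $u<d$, they are new predicates. Put $j=u+1$. Then $\Bit_i(X_j)$ is the digit of counter $i$ whose index is the value of counter $j$. We require
\begin{equation}\label{eq:ends}
\First_i(X_i)\to\neg\Bit_i(X_j),\qquad\Last_i(X_i)\to\Bit_i(X_j).
\end{equation}
Consider the automaton with states $0,1,\dagger$ that reads pairs of bits. Its transition $\eta(q,b,b')$ is the $q'\in\{0,1\}$ with $b+q=b'+2q'$, if $q\neq\dagger$ and such a $q'$ exists, and is $\dagger$ otherwise. Suppose it starts in state $\varepsilon$ and reads two numbers, least significant digits first. It ends in state $0$ iff the second number is the first plus $\varepsilon$.

Let $\beta_{b,b'}$ say that $\Bit_i(X_j)$ and $\Bit_i(Y_j)$ have truth values $b$ and $b'$. For all $\varepsilon,q,b,b'$, with new binary predicates $\Pre_i^{\varepsilon,q}$ and $\Post_i^{\varepsilon,q}$, we require
\begin{align}
\First_j(Y_j)&\to\Pre_i^{\varepsilon,\varepsilon}(X_i,Y_j),\label{eq:start}\\
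\Pre_i^{\varepsilon,q}(X_i,Y_j)\land D_j^0(X_j,Y_j)\land\beta_{b,b'}&\to\Post_i^{\varepsilon,\eta(q,b,b')}(X_j,Y_i),\label{eq:read}\\
\Post_i^{\varepsilon,q}(X_j,Y_i)\land D_j^1(X_j,Y_j)&\to\Pre_i^{\varepsilon,q}(X_i,Y_j),\label{eq:next}\\
\Post_i^{\varepsilon,q}(X_j,Y_i)\land\Last_j(X_j)&\to
\begin{cases}D_i^\varepsilon(X_i,Y_i)&\text{if }q=0,\\ \neg D_i^\varepsilon(X_i,Y_i)&\text{otherwise.}\end{cases}\label{eq:end}
\end{align}

\paragraph{Increments:} The tuple $\bar c$ of free variables satisfies $S$ and every $\First_i$. Suppose $S(\bar x)$ holds and $i$ is the largest counter with $\neg\Last_i(X_i)$. We then demand an \textit{$i$-increment}. This is a tuple $\bar y\ll\bar x$ that follows $\bar x$ by a fixed pattern of level $\max(i-1,0)$ and satisfies
\[
S(\bar y)\land D_i^1(X_i,Y_i)\land\bigwedge_{i'>i}\First_{i'}(Y_{i'}).
\]
A $1$-increment must also satisfy $D_0^0(X_0,Y_0)$.

\paragraph{The game:} Unary predicates give $X_1$ exactly one window, one player to move, and one previous move from $\{0,1,\mathit{none}\}$. We require the following.
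\begin{itemize}
\item The centre of the window is not rejecting. Its left symbol is the border mark iff $\First_1(X_1)$, and its right symbol is the border mark iff $\Last_1(X_1)$.
\item At $\bar c$, the player is existential and the previous move is $\mathit{none}$. Wherever the previous move is $\mathit{none}$, the centre is the start symbol if $\First_1(X_1)$ and is blank otherwise.
\item A $1$-increment keeps the player and the previous move. Its window begins with the last two symbols of the old one.
\item A $0$-increment changes the player and has previous move $0$ or $1$. If the old player is universal, we demand two $0$-increments, one for each move.
\item If $D_0^1(X_0,Y_0)\land D_1^0(X_1,Y_1)$ and $Y_1$ has previous move $b\in\{0,1\}$, then the centre of $Y_1$ is $\delta_b$ applied to the window of $X_1$.
\end{itemize}
The conjunction of all these conditions is a formula of $\G(P)$ of polynomial size.

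\paragraph{From an ordered model to a strategy:} Starting at $\bar c$, choose the demanded increments. This gives a tree of tuples that branches only at $0$-increments. Fix a branch, with runs determined by the levels of the increments. We show by downward induction on $u\geq1$ that:
\begin{enumerate}
\item[(a)] each $u$-run is finite and gives a value to each counter $i$ on layer $u$;
\item[(b)] $\First_i$ implies that this value is $0$, and $\Last_i$ that it is $N_u-1$;
\item[(c)] if a $u$-run $R$ precedes a $u$-run $R'$, then $D_i^\varepsilon$ holds between them iff the value of $R'$ is that of $R$ plus $\varepsilon$.
\end{enumerate}
For $u=d$ this holds by definition. Let $u<d$ and $j=u+1$. In a $u$-run, the first $j$-run satisfies $\First_j$, and consecutive $j$-runs are related by $D_j^1$. By induction their values are $0,1,2,\dots$, so there are finitely many. The last one satisfies $\Last_j$, as otherwise the $u$-run would continue. Each index below $N_j$ thus occurs exactly once. This gives (a), and (b) follows from~\eqref{eq:ends}.

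For (c), transitivity puts every tuple of $R'$ below every tuple of $R$. Run the automaton from state $\varepsilon$ on the two values. Rule~\eqref{eq:start} records its initial state between $R$ and subrun $0$ of $R'$. Suppose the state before digit $m$ is recorded between $R$ and subrun $m$ of $R'$. Then~\eqref{eq:read} records the next state between subrun $m$ of $R$ and $R'$. Unless $m$ is the last index, \eqref{eq:next} passes this state to $R$ and subrun $m+1$ of $R'$. At the last index, \eqref{eq:end} gives $D_i^\varepsilon$ the correct truth value.

By (a)--(c) for $u=1$, the $1$-runs of the branch enumerate all pairs of a time and a position in lexicographic order. By the game conditions and transitivity, they spell a play with no rejecting symbol. Both moves are present at each universal turn, so the tree is a winning strategy.

\paragraph{From a strategy to a bi-ordered model:} Write a winning strategy as a finite tree of this shape. Use distinct entries at the root and new elements wherever a pattern permits. Let $S$ be the set of its tuples, $\ll$ the proper descendant relation, and $<$ empty. Each element in layer $u$ belongs to a single $u$-run, and we give all such elements of a run the same unary and binary facts.

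Give the unary predicates their intended meanings, and do the same for $D_i^\varepsilon$ on all pairs of runs. For any two $u$-runs $R,R'$, run the automaton from $\varepsilon$ on their values of counter $i$. Let $\Pre_i^{\varepsilon,q}$ relate $R$ to subrun $m$ of $R'$ iff the state before digit $m$ is $q$. Let $\Post_i^{\varepsilon,q}$ relate subrun $m$ of $R$ to $R'$ iff the state after digit $m$ is $q$. Then \eqref{eq:ends}--\eqref{eq:end} hold for all tuples in $S$, and the remaining conditions hold by construction. The model is finite, and hence bi-ordered.
\qed\end{proof}

\begin{theorem}[Nested patterns]\label{thm:nested}
If $P$ is nested of depth $d$, satisfiability of $\G(P)$ is $d$-\textsc{ExpSpace}-complete, both over ordered and over bi-ordered interpretations.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:upper} and~\ref{prop:lower}.
\qed\end{proof}

\section{Beyond nested patterns}\label{sec:beyond}

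If $P$ is not nested, a descending chain can carry elements $a_0,a_1,\dots$ so that any two consecutive ones share a tuple. By transitivity, a single guard then sees $a_{n-1},a_n,a_{m-1},a_m$, and the pairs $(a_n,a_m)$ behave like a grid.

A \textit{composite} is the partial injection obtained by applying a non-empty sequence of patterns from $P$ in turn.

\begin{lemma}\label{lem:relay}
If $P$ is not nested, there are composites $f,g$ and positions $i\in\dom f\setminus\im g$ and $j\in\dom g\setminus\im f$.
\end{lemma}

\begin{proof}
The domain and the image of a composite have equal size. If they differ for some composite, take it for both $f$ and $g$. Assume they never differ, and let $p,q\in P$ with $\dom q\subseteq\dom p$. The composite $p\circ q$ has domain $\dom q$ and image $p(\dom q)$, so $p$ maps $\dom q$ onto itself. Since $P$ is not nested, two of its patterns must have incomparable domains. Take these for $f$ and $g$.
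\qed\end{proof}

We encode computations in generalised Pascal triangles~\cite{Korec}. The following fact is standard, and we include its short proof.

\begin{definition}[Triangle]
A \df{triangle} is given by a finite set $\Gamma$, a symbol $\#\in\Gamma$, a set $H\subseteq\Gamma\setminus\{\#\}$ and a map $\Phi:\Gamma^2\to\Gamma$. For $m\geq1$, its row $m$ has the entries $\lambda(0,m)=\lambda(m,m)=\#$ and
\[
\lambda(n,m)=\Phi(\lambda(n-1,m-1),\lambda(n,m-1))\qquad(0<n<m).
\]
The triangle \df{halts} if some entry belongs to $H$.
\end{definition}

\begin{lemma}\label{lem:triangle}
Deciding whether a triangle halts is $\Sigma^0_1$-hard.
\end{lemma}

\begin{proof}
Take a deterministic Turing machine started on a blank two-way tape. Let $\Sigma$ be its set of cell contents, including the state at the head, and let $\delta:\Sigma^3\to\Sigma$ be its local rule. Write $\square$ for the blank. Put $\Gamma=\{\#\}\cup\Sigma\cup\Sigma^2$, let $\Phi(\#,\#)$ be the initial content of the scanned cell, and set
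\begin{align*}
\Phi(a,b)&=(a,b),&\Phi((a,b),(b,c))&=\delta(a,b,c),\\
\Phi(\#,b)&=(\square,b),&\Phi(\#,(b,c))&=\delta(\square,b,c),\\
\Phi(a,\#)&=(a,\square),&\Phi((a,b),\#)&=\delta(a,b,\square),
\end{align*}
for $a,b,c\in\Sigma$. The other values are arbitrary. By induction, the interior of row $2\tau+2$ lists the cells $-\tau,\dots,\tau$ at time $\tau$. Let $H$ consist of the contents with a halting state.
\qed\end{proof}

\begin{theorem}[Non-nested patterns]\label{thm:wild}
If $P$ is not nested, satisfiability of $\G(P)$ is $\Sigma^0_1$-complete over bi-ordered interpretations and $\Pi^0_1$-complete over ordered interpretations.
\end{theorem}

\begin{proof}
The upper bounds follow from Corollary~\ref{cor:re} and from the completeness theorem of first-order logic. For hardness we reduce from Lemma~\ref{lem:triangle}.

\paragraph{The formula:} Take $f,g,i,j$ from Lemma~\ref{lem:relay}. Let $p_0,\dots,p_{l-1}$ be patterns such that the first $e$ compose to $f$ and the rest to $g$. We use $k$-ary predicates $S_0,\dots,S_{l-1}$, and call the tuples in $S_0$ and $S_e$ \textit{links}. An $S_0$-link $t$ has \textit{start} $t[g(j)]$ and \textit{end} $t[i]$. An $S_e$-link $t$ has start $t[f(i)]$ and end $t[j]$. If an $S_e$-link follows an $S_0$-link by $f$, it starts where the latter ends. The same holds if an $S_0$-link follows an $S_e$-link by $g$.

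We also use a unary predicate $Z$ and binary predicates $\Go$ and $C_\gamma$, for $\gamma\in\Gamma$. For the tuple $\bar c$ of free variables, with start $a$ and end $a'$ as an $S_0$-link, we assert
\begin{equation}\label{eq:init}
S_0(\bar c)\land Z(a)\land C_\#(a,a')\land C_\#(a',a')\land\Go(a,a').
\end{equation}
For each of the four kinds of pairs of links $\bar y\ll\bar x$, let $a,a'$ be the start and end of $\bar x$, and $b,b'$ those of $\bar y$. We require
\begin{align}
Z(a)&\to C_\#(a,b')\land C_\#(b',b')\land\Go(a,b'),\label{eq:border}\\
C_\gamma(a,b)\land C_{\gamma'}(a',b)&\to C_{\Phi(\gamma,\gamma')}(a',b')\qquad(\gamma,\gamma'\in\Gamma),\label{eq:cell}\\
\Go(a,b')\land C_\gamma(a',b')&\to\Go(a',b')\qquad(\gamma\notin H).\label{eq:go}
\end{align}
Finally, for $0\leq u<l$, with $\bar y=p_u(\bar x,\bar z)$ and $S_l=S_0$, we require
\begin{equation}\label{eq:grow}
\forall\bar x\,\bigl(S_u(\bar x)\land\Go(a,a')\to\exists\bar z\,(\bar y\ll\bar x\land S_{u+1}(\bar y))\bigr).
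\end{equation}
Here $a,a'$ are the start and end of $\bar x$ as an $S_u$-link, and the conjunct $\Go(a,a')$ is omitted if $u\notin\{0,e\}$. Let $\varphi$ be the conjunction of \eqref{eq:init}--\eqref{eq:grow}.

\paragraph{What every model contains:} In an ordered model of $\varphi$, we build a descending chain of links $T_1,T_2,\dots$, alternately in $S_0$ and $S_e$, where $T_m$ has start $a_{m-1}$ and end $a_m$. We maintain the following property.
\begin{quote}
$(*_m)$\quad $C_{\lambda(n,m)}(a_n,a_m)$ holds for $0\leq n\leq m$. Moreover, $\Go(a_n,a_m)$ holds if $n<m$ and none of $\lambda(0,m),\dots,\lambda(n,m)$ is in $H$.
\end{quote}
Formula~\eqref{eq:init} gives $T_1$ and $(*_1)$. Suppose $(*_m)$ holds and row $m$ avoids $H$. Then $\Go(a_{m-1},a_m)$ holds, and repeated use of~\eqref{eq:grow} gives $T_{m+1}$. By transitivity, $T_{m+1}\ll T_n$ for $1\leq n\leq m$. Applying~\eqref{eq:border} with $n=1$, and then \eqref{eq:cell} and~\eqref{eq:go} with $n=1,\dots,m$, yields $(*_{m+1})$.

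If the triangle does not halt, the chain is infinite, so $\varphi$ has no bi-ordered model.

\paragraph{The free model:} Start with a tuple of distinct elements and apply $p_0,\dots,p_{l-1}$ cyclically, filling all other positions with new elements. If there is a first row $m^*$ that meets $H$, stop at the link $T_{m^*}$. Otherwise continue forever. The tuples of this chain are distinct. Put each into the set $S_u$ given by its place in the cycle, let later tuples lie below earlier ones, and let $<$ be empty.

The elements $a_n$ are distinct too. Indeed, $a_0\neq a_1$ because $g(j)\neq i$. The element $a_{m+1}$ is introduced after $T_m$, because its position in $T_{m+1}$ is outside the image of the composite leading from $T_m$ to $T_{m+1}$.

Let $Z=\{a_0\}$, and let $C_\gamma$ and $\Go$ contain exactly the pairs prescribed by the properties $(*_m)$ for the links of the chain. Since the $a_n$ are distinct, \eqref{eq:init}--\eqref{eq:go} hold by the definition of $\lambda$. Formula~\eqref{eq:grow} holds at every tuple that has a successor. It holds at $T_{m^*}$ because $\Go(a_{m^*-1},a_{m^*})$ is false. So this is an ordered model of $\varphi$, and it is finite if the triangle halts.

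\paragraph{Conclusion:} The formula $\varphi$ has a bi-ordered model iff the triangle halts. Now add the conjuncts $\neg\exists xy\,C_\gamma(x,y)$ for $\gamma\in H$. If the triangle halts, they contradict $(*_{m^*})$. If it does not, they hold in the free model. The extended formula therefore has an ordered model iff the triangle does not halt.
\qed\end{proof}

Call a calculus \textit{effective} if its proofs are finite objects that can be checked by an algorithm. What such a calculus proves is recursively enumerable, and the complement of a $\Sigma^0_1$-complete set is not.

\begin{corollary}\label{cor:nocalculus}
If $P$ is not nested, no effective calculus is sound and complete for unsatisfiability of $\G(P)$ over bi-ordered interpretations. In particular, no computable translation into first-order matrices reduces this problem to validity.
\end{corollary}

\begin{example}[Orders on pairs]
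For $k=2$, the non-empty patterns are $1\mapsto1$, $2\mapsto2$, $1\mapsto2$ and $2\mapsto1$. Theorems~\ref{thm:nested} and~\ref{thm:wild} show that satisfiability is complete for the following classes.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
$P$&ordered&bi-ordered\\\hline
$\{\emptyset\}$&\textsc{ExpSpace}&\textsc{ExpSpace}\\
$\{\emptyset,1\mapsto1\}$ or $\{\emptyset,2\mapsto2\}$&2-\textsc{ExpSpace}&2-\textsc{ExpSpace}\\
the other thirteen sets&$\Pi^0_1$&$\Sigma^0_1$
\end{tabular}
\end{center}
Equality cannot be added even in the first row. The formula $\exists zw\,((z,w)\ll(x,y)\land z=y\land\varphi)$ expresses the pattern $2\mapsto1$, which makes satisfiability undecidable. By contrast, the decidability theorem of~\cite{ST} for binary transitive guards permits equality.
\end{example}

\section{Back to \alchb}

Typicality operators demand witnesses of a special kind, namely minimal ones. This lowers the complexity on the decidable side of the frontier, but the other side remains undecidable.

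We first put a knowledge base into normal form. Introduce a name for each complex concept and role, defined by one constructor applied to names. Inclusions and classical constructors give conjuncts (O), the ABox gives $\varphi_0$, and comparative rules are conjuncts (U). Suppose $r'$ names $\pf r$, $\pf_1r$ or $\pf_2r$. Let $p$ be $\emptyset$, $1\mapsto1$ or $2\mapsto2$, respectively. With $\bar y=p(\bar x,\bar z)$, we use
\begin{align}
&\forall\bar x\,(r'(\bar x)\to r(\bar x)),\label{eq:t1}\\
&\forall\bar x\bar z\,(\bar y\ll\bar x\to\neg(r'(\bar x)\land r(\bar y))),\label{eq:t2}\\
&\forall\bar x\,(r(\bar x)\land\neg r'(\bar x)\to\exists\bar z\,(\bar y\ll\bar x\land r'(\bar y))).\label{eq:t3}
\end{align}
These sentences force $r'$ to have its intended meaning. Conversely, that meaning satisfies them, because in a well-founded strict partial order every non-minimal member of a set lies above a minimal one. Concepts $\pf A$ are treated in the same way with $<$. The translation takes polynomial time, and its result has a bi-ordered model iff the knowledge base is consistent.

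\begin{theorem}[One relative operator]\label{thm:one}
Consistency is \textsc{ExpTime}-complete for \alchb\ extended with comparative rules and with either one of $\pf_1$ and $\pf_2$.
\end{theorem}

\begin{proof}
Consistency is already \textsc{ExpTime}-hard for \alc~\cite{BHLS}. For the upper bound, note that the patterns are nested of depth~$2$ and are identity maps on their domains. Consider a step of level $s$ in a tree, solving a task for~\eqref{eq:t3}. Its new tuple $t$ is in $r'$. Every later tuple of the same $s$-run follows $t$ by the pattern of that step, so by~\eqref{eq:t2} it is not in $r$. The conjunct is thus never triggered again in that $s$-run.

Hence a branch has at most $n$ steps of level $0$, and each $1$-run has at most $n$ steps. Branches have at most $(n+1)^2$ tuples, or $n+1$ in the case of $<$. All trees are therefore finite. For a given $\Theta$, the alternating procedure of Proposition~\ref{prop:upper} makes polynomially many binary choices on each computation path, so it can be evaluated in exponential time.

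Start with the set of all tiles. Repeatedly delete a tile that violates (C1) or (C2), together with every tile of which it is a pullback. Both conditions are monotone in $\Theta$, so after exponentially many rounds we reach the largest set satisfying them. Condition (C0) is monotone too, and can be tested on this set by trying the exponentially many structures $A_0$. Theorem~\ref{thm:trees} completes the proof.
\qed\end{proof}

\begin{theorem}[Both relative operators]\label{thm:both}
Consistency is $\Sigma^0_1$-complete for \alchb\ extended with comparative rules and with both $\pf_1$ and $\pf_2$. Hardness holds with an empty TBox, two role inclusions and Horn rules. Consequently, no effective calculus is sound and complete for inconsistency in this logic.
\end{theorem}

\begin{proof}
Membership follows from Corollary~\ref{cor:re}. For hardness, take the construction of Theorem~\ref{thm:wild} with $f=(1\mapsto1)$, $g=(2\mapsto2)$, $i=1$, $j=2$, $e=1$ and $l=2$. The links form a zigzag:
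\[
(a_1,a_0)\gg(a_1,a_2)\gg(a_3,a_2)\gg(a_3,a_4)\gg\cdots
\]
Formula~\eqref{eq:init} is an ABox, and \eqref{eq:border}--\eqref{eq:go} are Horn comparative rules. We replace~\eqref{eq:grow} by the following, with new role names $r_0,r_1$:
\begin{itemize}
\item the role inclusions $\pf_1r_0\sub S_1$ and $\pf_2r_1\sub S_0$;
\item the assertions $r_0(\bar c)$ and $\neg S_1(\bar c)$;
\item the rule $\bar y\ll\bar x\to\neg(S_0(\bar y)\land S_1(\bar y))$;
\item for $u\in\{0,1\}$, the rule $\bar y\ll\bar x\land S_u(\bar y)\land\Go(b,b')\to r_u(\bar y)$, where $b,b'$ are the start and end of $\bar y$ as an $S_u$-link.
\end{itemize}

Take a bi-ordered model. Let $T$ be an $S_u$-link that equals $T_1$ or lies below it, and suppose $\Go$ holds of its start and end. Then $T$ is in $r_u$ and not in $S_{1-u}$, so it is not in $\pf_{u+1}r_u$. By well-foundedness, some pair in $\pf_{u+1}r_u$ lies below $T$ and shares its source if $u=0$, or its target if $u=1$. This pair is in $S_{1-u}$. That is all we used of~\eqref{eq:grow} in building the chain, so the triangle must halt.

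Conversely, suppose the triangle halts, and note that $m^*\geq2$. Expand the free model by
\[
r_0=\bigcup_{m<m^*,\ m\text{ odd}}\{T_m,T_{m+1}\},\qquad
r_1=\bigcup_{0<m<m^*,\ m\text{ even}}\{T_m,T_{m+1}\}.
\]
For odd $m<m^*$, the $r_0$-pairs with source $a_m$ are exactly $T_m$ and $T_{m+1}$. Only $T_{m+1}$ is source-typical, and it is in $S_1$. The same argument applies to $r_1$ and targets. The new assertions and rules hold, because $S_0$ and $S_1$ are disjoint and $\Go$ fails at $T_{m^*}$. The knowledge base is therefore consistent.
\qed\end{proof}

\section{Concluding remarks}

In this work, we have located a limit on extending the first-order treatment of \alchb. Among the equality-free languages $\G(P)$, satisfiability is decidable exactly when the patterns are nested, and the depth of nesting fixes the height of the tower of exponentials. For DLs, comparative rules and one relative typicality operator can be added within \textsc{ExpTime}. With the rules and both operators, no choice of computable translation and blocking condition yields a sound and complete connection method, even if termination is given up.

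Our procedures work on trees and not on matrices, so Theorem~\ref{thm:one} leaves room for a practical connection calculus for that logic. The reduction in Theorem~\ref{thm:both} depends on comparative rules and says nothing about the two operators without them. Finally, we have only considered guards that lead to lower tuples. The classification for guards in both directions, which~\cite{ST} admits for binary relations, is left open.

\end{document}
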